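\documentclass[reprint,amsmath,amssymb,aps,pre,onecolumn]{revtex4-1}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Var}{\mathbb{V}}
\newcommand{\cV}{\mathcal{V}}
\newcommand{\cF}{\mathcal{F}}
\newcommand{\cB}{\mathcal{B}}
\newcommand{\cH}{\mathcal{H}}
\newcommand{\diag}{\operatorname{diag}}
\newcommand{\tr}{\operatorname{tr}}

\begin{document}

\title{Free Energy Evaluation by Marginalizing Both Layers in Turn}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
Marginalized annealed importance sampling (mAIS) estimates the free energy of a restricted Boltzmann machine (RBM) after summing out one of its two layers. We ask what is gained if the summed-out layer may change at every half sweep of the Gibbs sampler. We prove that this alternation can beat every one-layer schedule by an unbounded factor. For a random zero-bias RBM with $m$ units in its smaller layer and small effective coupling $\kappa$, the log second moment of the normalized estimator after $K$ sweeps is at least of order $m\kappa^2/K$ for either layer, every path of RBMs, and every product initial distribution. An explicit alternating schedule, which rotates the singular vectors of the weights, achieves $O(m\kappa^4/K)$ at high temperature. For the honeycomb ferromagnet, alternation achieves zero variance at every temperature.
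\end{abstract}

\maketitle

\section{Introduction}

Computing the likelihood or the thermodynamics of a stochastic model requires its free energy, which usually has to be estimated by sampling. The standard tool is \textit{annealed importance sampling} (AIS)~\cite{Neal,Jarzynski}. For a restricted Boltzmann machine (RBM), one layer can be summed out of the importance weights~\cite{SM}. Yasuda and Takahashi~\cite{YT} call this \textit{marginalized AIS} (mAIS), and they proved that it reduces variance and bias when the transitions are suitably matched. It has two versions, mAIS-V and mAIS-H, named after the layer that is kept. Their experiments suggest keeping the smaller layer, and the two versions are also compared numerically in Ref.~\cite{MR}. Other improvements come from better initial distributions~\cite{SM,MR} and better paths through the space of RBMs~\cite{GMS,Bereux}. In all these methods the layer is chosen once, before the run.

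This study asks what happens if \emph{both} versions are used within one run. One might expect only an average of two similar estimators. However, a change of the model made while the chain is on one layer enters the weight only through the marginal of that layer. If it preserves that marginal, it costs nothing, even when it alters the other marginal completely. By alternating such changes, one can move both marginals at little cost. We prove the following statements.
\begin{enumerate}
\item For every zero-bias RBM with a small weight matrix $W$, an explicit alternating schedule has variance of eighth order in $W$. In general, no one-layer schedule does better than fourth order (Theorems~\ref{th:lower} and~\ref{th:upper}).
\item On the Gaussian-weight RBMs of Ref.~\cite{YT}, with zero biases, high temperature $T$ and layer ratio $\alpha$, alternation saves a factor of order $\alpha T^4$ in sweeps over the \emph{best possible} one-layer schedule. For sufficiently unbalanced layers, one sweep and one sample suffice at any fixed $T$ (Theorem~\ref{th:random}).
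\item On the honeycomb ferromagnet, alternation has zero variance with a number of sweeps at which every one-layer schedule has exponentially large variance (Theorem~\ref{th:honey}).
\end{enumerate}

The closest earlier work concerns stacks of RBMs. Ratios of marginals of adjacent RBMs appear in the likelihood estimator of Theis \textit{et al.}\ for deep belief networks~\cite{Theis}, and in the swap moves of deep and stacked tempering~\cite{DT,ST,SY}, where the stack is learned. Our weight has the same form, and its unbiasedness is an instance of the general framework of Ref.~\cite{DDJ}. Our lower bound is in the spirit of thermodynamic speed limits~\cite{SFS} and uses the forward--backward martingale idea of Lyons and Zheng~\cite{LZ}. The lattice reduction behind the third statement is due to Hilhorst, Schick, and van Leeuwen~\cite{HSL}. The contributions of this study are the rotation schedule, its analysis with actual Gibbs transitions at finite length, and the resulting separations. We know of no earlier version of these results.

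Section~\ref{sec:mAIS} recalls mAIS. Section~\ref{sec:method} presents the method and the theorems, and Section~\ref{sec:summary} discusses their scope. The proofs are in the Appendix.

\section{Free Energy Evaluation Using One-Layer Marginalization}
\label{sec:mAIS}

We consider RBMs without biases,
\begin{align}
P(v,h)=\frac{1}{Z}\exp(v^{\top}Wh),\qquad v\in\{\pm1\}^m,\quad h\in\{\pm1\}^n,
\label{eq:model}
\end{align}
with free energy $F=-\ln Z$. The temperature is absorbed into $W$. We write $|\cdot|$, $\|\cdot\|$ and $\|\cdot\|_F$ for the Euclidean, operator and Frobenius norms. The letters $c$ and $C$ denote positive absolute constants that may change from line to line.

A \emph{one-layer schedule of length $K$} for mAIS-V is a sequence $P_0,\dots,P_K=P$ of strictly positive distributions of $v$ and a finite-valued hidden variable, such that $P_0(v)$ and all the conditionals $P_k(v\mid h)$ are product distributions. This allows any sequence of RBMs from a product start, with any weights, biases, and numbers of hidden units. Repeating a $P_k$ gives several sweeps at one stage. A run draws
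\begin{align*}
v^{(1)}\sim P_0(v),\qquad h^{(k)}\sim P_k(h\mid v^{(k)}),\qquad v^{(k+1)}\sim P_k(v\mid h^{(k)})\quad(1\le k<K),
\end{align*}
and returns the unbiased estimate $\hat Z$ given by
\begin{align}
\frac{\hat Z}{Z}=\prod_{k=1}^K\frac{P_k(v^{(k)})}{P_{k-1}(v^{(k)})}.
\label{eq:mAIS}
\end{align}
Schedules for mAIS-H are defined by exchanging the layers.

For any unbiased $\hat Z$, let $Z_N$ be the average over $N$ independent runs, and let $F_N=-\ln Z_N$. We measure efficiency by
\begin{align}
\cV:=\ln\frac{\E[\hat Z^2]}{Z^2},\qquad\text{so that}\qquad \frac{\Var[Z_N]}{Z^2}=\frac{e^{\cV}-1}{N}.
\label{eq:V}
\end{align}

\section{Proposed Method}
\label{sec:method}

\subsection{Alternating marginalized annealed importance sampling}

For a matrix $A$ with columns $a_j$, define
\begin{align}
L_A(z):=\sum_j\ln\cosh(a_j\cdot z)=\tfrac12z^{\top}AA^{\top}z+R_A(z),\qquad R_A(z):=\sum_j r(a_j\cdot z),
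\label{eq:split}
\end{align}
where $r(y):=\ln\cosh y-y^2/2$. The two marginals of equation~(\ref{eq:model}) are $2^ne^{L_W(v)}/Z$ and $2^me^{L_{W^{\top}}(h)}/Z$.

Take $m\times n$ matrices $W_0=0,W_1,\dots,W_M=W$, and let $P_k$ be the RBM with weights $W_k$. Let $z^{(k)}$ be a visible configuration for odd $k$ and a hidden configuration for even $k$. Put $A_k=W_k$ for odd $k$ and $A_k=W_k^{\top}$ for even $k$. \textit{Alternating mAIS} draws $z^{(1)}$ uniformly, performs the half sweeps $z^{(k+1)}\sim P_k(\,\cdot\mid z^{(k)})$ for $k<M$, and returns
\begin{align}
\hat Z=2^{m+n}e^{S},\qquad S:=\sum_{k=1}^M\Big[L_{A_k}(z^{(k)})-L_{A_{k-1}^{\top}}(z^{(k)})\Big].
\label{eq:S}
\end{align}
By Bayes' rule,
\begin{align}
\frac{\hat Z}{Z}=\prod_{k=1}^M\frac{P_k(z^{(k)})}{P_{k-1}(z^{(k)})}
=\frac{P_M(z^{(M)})\prod_{k<M}P_k(z^{(k)}\mid z^{(k+1)})}{P_0(z^{(1)})\prod_{k<M}P_k(z^{(k+1)}\mid z^{(k)})}.
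\label{eq:ratio}
\end{align}
The denominator is the law of the run and the numerator is a probability distribution. Hence $\E[\hat Z]=Z$. If the weights change only at odd steps, the method reduces to mAIS-V.

Because $z_i^2=1$, the diagonal of $AA^{\top}$ contributes only a constant to equation~(\ref{eq:split}). The quadratic part of $S$ is therefore constant if the schedule obeys the following rule:
\begin{align}
\text{$W_kW_k^{\top}-W_{k-1}W_{k-1}^{\top}$ is diagonal for odd $k$,\quad $W_k^{\top}W_k-W_{k-1}^{\top}W_{k-1}$ is diagonal for even $k$.}
\label{eq:rule}
\end{align}

Every $W$ can be reached under this rule. Assume $m\le n$ and take a singular value decomposition $W=U\Sigma O^{\top}$, where $O$ is $n\times m$ with orthonormal columns. Changing the sign of one column of $U$ and of $O$ if necessary, we have $U=e^{\Omega}$ with $\Omega$ real, antisymmetric, and $\|\Omega\|\le\pi$. Let $\lambda_-$ and $\lambda_+$ be the extreme eigenvalues of $WW^{\top}$, and put
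\begin{align*}
\delta:=\lambda_+-\lambda_-,\qquad \Sigma_0:=(\Sigma^2-\lambda_-I)^{1/2},\qquad \theta_j:=(OO^{\top})_{jj}.
\end{align*}
Then $\|\Sigma_0\|^2=\delta$, $0\le\theta_j\le1$, and $\sum_j\theta_j=m$. We join $0$ to $W$ by three arcs, each with $t\in[0,1]$:
\begin{align}
X_1(t)=t\Sigma_0O^{\top},\qquad X_2(t)=e^{t\Omega}\Sigma_0O^{\top},\qquad X_3(t)=U(\Sigma_0^2+t^2\lambda_-I)^{1/2}O^{\top}.
\end{align}
The \emph{rotation schedule of order $K$} traverses each arc in $K$ equal increments of $t$. It advances $X_1$ at $k=1,3,\dots,2K-1$, then $X_2$ at $k=2K,2K+2,\dots,4K-2$, and then $X_3$ at $k=4K-1,4K+1,\dots,6K-3=M$. At the other steps $W_k=W_{k-1}$. It uses $3K-2$ full sweeps. It obeys the rule~(\ref{eq:rule}) because
\begin{align*}
X_1X_1^{\top}=t^2\Sigma_0^2,\qquad X_2^{\top}X_2=O\Sigma_0^2O^{\top},\qquad X_3X_3^{\top}=WW^{\top}-(1-t^2)\lambda_-I.
\end{align*}
For $K=1$, the schedule is $0\to\Sigma_0O^{\top}\to U\Sigma_0O^{\top}\to W$.

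\subsection{Statistical efficiency of alternating mAIS}

To compare with all one-layer schedules at once, we need a lower bound that does not depend on the path.

\begin{theorem}
\label{th:lower}
Let $z\in\{\pm1\}^d$ be either layer of the RBM~(\ref{eq:model}), and let $Q\neq0$ be a symmetric $d\times d$ matrix with zero diagonal. Every one-layer schedule of length $K$ that keeps this layer satisfies
\begin{align*}
\cV\ge\frac{\Gamma}{K},\qquad \Gamma:=\frac{(\E_P[z^{\top}Qz])^2}{200\,d\,\|Q\|^2}.
\end{align*}
\end{theorem}

The proof is in Appendix~\ref{app:lower}. The next theorem, proved in Appendices~\ref{app:lemmas} and~\ref{app:upper}, shows that alternation escapes this bound.

\begin{theorem}
\label{th:upper}
There is an absolute constant $\rho_0>0$ with the following property. If $m\le n$ and $\|W\|\le\rho_0$, then for all $K,N\ge1$ the rotation schedule of order $K$ satisfies
\begin{align}
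\max\big\{\cV,\ \E[F_N]-F\big\}\le\frac{C}{K}\Big(m\delta^4+\lambda_+^4\sum_j\theta_j^3\Big)\le\frac{2Cm\|W\|^8}{K}.
\label{eq:upper}
\end{align}
\end{theorem}

The bias $\E[F_N]-F$ is nonnegative by Jensen's inequality. Neither theorem assumes that the chain is in equilibrium or that $K$ is large.

For example, let $W=\bar W/T$, where $\bar W$ is fixed and has two nonorthogonal rows and two nonorthogonal columns. Then $\E_P[v_iv_{i'}]=T^{-2}(\bar W\bar W^{\top})_{ii'}+O(T^{-4})$ for $i\ne i'$, and likewise for $h$. As $T\to\infty$, the product $K\cV$ is at least of order $T^{-4}$ for all one-layer schedules, and it is $O(T^{-8})$ for the rotation schedule.

\subsection{Application to random RBMs}

Let $W=\sigma G$, where $m\le n$ and the entries of $G$ are independent and either all standard normal or all uniform on $\{\pm1\}$. Define the effective coupling
\begin{align*}
\kappa:=\sigma^2\sqrt{mn}.
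\end{align*}
These are the Gaussian and Hopfield-type ensembles of Ref.~\cite{YT}, with their small biases set to zero.

\begin{theorem}
\label{th:random}
There is an absolute constant $\kappa_0>0$ such that, if $0<\kappa\le\kappa_0$, the following statements hold for all $K,N\ge1$ with probability at least $1-C/m$ over $G$.
\begin{enumerate}
\item[(a)] Every one-layer schedule of length $K$, for either layer, has $\cV\ge cm\kappa^2/K$. For mAIS-V, moreover,
\begin{align*}
\Pr(Z_N\ge Z/2)\le Ne^{-cm\kappa^2/K}+\frac{CK}{m\kappa^2}.
\end{align*}
\item[(b)] The one-sweep rotation schedule has $\max\{\cV,\E[F_N]-F\}\le Cm\kappa^4$.
\item[(c)] If also $\sigma^2n\le\kappa_0$, the rotation schedule of order $K$ has $\max\{\cV,\E[F_N]-F\}\le Cm\kappa^4/K$.
\end{enumerate}
\end{theorem}

The proof is in Appendix~\ref{app:random}. The schedules in (a) may depend on $G$. The second bound in (a) shows that short runs of mAIS-V fail with high probability, so the large variance is not merely an effect of rare events.

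In the Gaussian ensemble of Ref.~\cite{YT}, $\sigma^{-2}=(m+n)T^2$. With $\alpha=n/m$, this gives
\begin{align*}
\kappa=\frac{\sqrt\alpha}{(1+\alpha)T^2},\qquad \sigma^2n\le T^{-2}.
\end{align*}
Two consequences follow.

First, let $T\ge\kappa_0^{-1/2}$ and $\alpha\ge1$. By equation~(\ref{eq:V}), a relative variance of at most $\epsilon^2\le1$ requires $NK\ge cm\kappa^2/\epsilon^2$ for any one-layer schedule. Alternation needs $O(1+m\kappa^4/\epsilon^2)$ sweeps. For large $m$ or small $\epsilon$, the saving is at least of order $\kappa^{-2}\ge\alpha T^4$.

Second, fix any $T>0$ and let $\alpha=m^{\gamma}$ with $1/2<\gamma<1$. By (b), a single run with a single sweep gives $\hat Z/Z\to1$ in mean square as $m\to\infty$. By (a), any one-layer schedule needs a length of order at least $m^{1-\gamma}$ just to keep $\cV$ bounded.

The decompositions of $W$ and $U$ cost $O(m^2n)$ operations, or about as much as $m$ sweeps, and are shared by all runs. In factored form, each half sweep and each weight update then costs $O(mn)$, as in mAIS. In the first regime, the saving therefore also holds for the total operation count when $\epsilon\le\kappa^2$.

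\subsection{Application to the honeycomb lattice}

The gain is not confined to weak coupling. Let $I_k:=\{x\in\mathbb{Z}_{\ge0}^3: x_1+x_2+x_3=k\}$. Let $\mathcal{G}_k$ be the bipartite graph that joins each $x\in I_{k-1}$ to $x+e_1,x+e_2,x+e_3\in I_k$, where the $e_a$ are the unit vectors. This graph is a triangular piece of the honeycomb lattice.

\begin{theorem}
\label{th:honey}
Consider an RBM on $\mathcal{G}_M$, $M\ge2$, whose edge weights are all at least $w>0$. There is an alternating schedule with $M-1$ half sweeps for which $\hat Z=Z$ on every run. In contrast, every one-layer schedule of length $K$, for either layer, has $\cV\ge M^2\tanh^4w/(3600K)$.
\end{theorem}

Thus, with the same number of sweeps, the one-layer relative variance is exponential in $M$. The proof is in Appendix~\ref{app:honey}. The schedule comes from the known exact reduction~\cite{HSL}, so the theorem describes the power of alternation and does not give a new solution of this model.

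\section{Summary and Discussion}
\label{sec:summary}

Choosing between mAIS-V and mAIS-H can lose an unbounded factor, even after the path and the product initial distribution have been optimized. Using both marginals in turn removes the entire quadratic part of the fluctuation of the log weight for any zero-bias RBM. On the honeycomb ferromagnet it removes all of the fluctuation.

The results have several limits. The lower bound concerns blocked Gibbs transitions and does not cover additional Metropolis moves. The rotation schedule is unbiased for every $W$, but its efficiency is proved only for small $\|W\|$ or small $\kappa$, with unoptimized constants, and it has not been tested numerically. We do not know whether the order $m\kappa^4/K$ is optimal among alternating schedules, or how much of the gain survives large biases.

\appendix

\section{Proofs}

\subsection{Proof of Theorem~\ref{th:lower}}
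\label{app:lower}

We use the following consequence of Marton's transportation inequality (Theorem~8.6 of Ref.~\cite{BLM}). Suppose that $\varphi(y)-\varphi(x)\le\sum_ic_i(x)\mathbf{1}\{x_i\ne y_i\}$ for all $x,y$, with $c_i\ge0$ and $\sum_ic_i(x)^2\le\nu$. Then, under every product distribution,
\begin{align}
\ln\E\,e^{t(\varphi-\E\varphi)}\le\nu t^2/2\qquad(t\in\mathbb{R}).
\label{eq:marton}
\end{align}

By symmetry between the layers, we may take $z=v$. Replacing $Q$ by $-Q$ if necessary, assume $\Delta:=\E_P[v^{\top}Qv]>0$; the case $\Delta=0$ is trivial. Let $u$ be the mean of $v$ under $P_0$, and put
\begin{align*}
\varphi(v):=v^{\top}Qv-u^{\top}Qv.
\end{align*}
Because $P_0(v)$ is a product and $Q$ has zero diagonal, $\E_{P_0}\varphi=0$. Because $P$ is invariant under a global spin flip, $\E_P\varphi=\Delta$. The function $\varphi(v)-\|Q\||v|^2$ is concave. On the cube it differs from $\varphi$ by a constant, and its gradient has norm at most $5\|Q\|\sqrt d$. Taking $c_i$ to be twice the absolute value of its $i$th partial derivative gives equation~(\ref{eq:marton}) with $\nu=100d\|Q\|^2$. Note that $\Gamma=\Delta^2/(2\nu)$.

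Let $\cF$ be the law of the run, including the hidden states, and let
\begin{align*}
\cB:=P_K(v^{(K)})\prod_{k<K}P_k(h^{(k)}\mid v^{(k+1)})P_k(v^{(k)}\mid h^{(k)})
\end{align*}
be the reverse process. Equation~(\ref{eq:mAIS}) and Bayes' rule give $\hat Z/Z=\cB/\cF$. Let $\mu_k$ be the mean of $\varphi$ under $P_k(\,\cdot\mid h^{(k)})$. Consider one random variable written in two ways:
\begin{align}
Y:=\varphi(v^{(1)})+\sum_{k<K}\big[\varphi(v^{(k+1)})-\mu_k\big]=\varphi(v^{(K)})+\sum_{k<K}\big[\varphi(v^{(k)})-\mu_k\big].
\end{align}
Under $\cF$, each of the $K$ terms of the first form is conditionally centered and obeys equation~(\ref{eq:marton}) given the past. Hence $\ln\E_{\cF}e^{tY}\le K\nu t^2/2$. Under $\cB$, the bracketed terms of the second form are martingale differences in reverse time, so $\E_{\cB}Y=\Delta$. Jensen's inequality and the Gibbs variational principle give
\begin{align*}
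\cV=\ln\E_{\cB}\frac{\cB}{\cF}\ge\E_{\cB}\ln\frac{\cB}{\cF}\ge\sup_t\Big(t\Delta-\frac{K\nu t^2}{2}\Big)=\frac{\Gamma}{K}.\qquad\square
\end{align*}

For later use, suppose also that $\Var_P[\varphi]\le\nu$. Then $\Var_{\cB}[Y]\le K\nu$, and Chebyshev's inequality gives $\cB(Y<\Delta/2)\le2K/\Gamma$. Chernoff's bound gives $\cF(Y\ge\Delta/2)\le e^{-\Gamma/(4K)}$. The runs with $Y<\Delta/2$ contribute $\cB(Y<\Delta/2)$ to the expectation of $Z_N/Z$. A union bound and Markov's inequality therefore yield
\begin{align}
\Pr(Z_N\ge Z/2)\le Ne^{-\Gamma/(4K)}+4K/\Gamma.
\label{eq:fail}
\end{align}

\subsection{Three lemmas}
\label{app:lemmas}

For a function $f$ on a cube, let $D_if:=\frac12(f|_{z_i=1}-f|_{z_i=-1})$ and $Df:=(D_if)_i$. Put
\begin{align*}
\eta(f):=\max_z\big\|(D_iD_{i'}f(z))_{i,i'}\big\|.
\end{align*}
This matrix has zero diagonal and is the Hessian of the multilinear extension of $f$. If $f$ is smooth on the whole space, then $D_if$ is the average of $\partial_if$ as the $i$th coordinate ranges over $[-1,1]$.

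\begin{lemma}
\label{lem:PI}
There is an absolute constant $\eta_0>0$ such that, if $\eta(\cH)\le\eta_0$, the distribution proportional to $e^{\cH}$ satisfies
\begin{align}
\Var[f]\le2\,\E|Df|^2\qquad\text{for all }f.
\label{eq:PI}
\end{align}
If also $\cH(-z)=\cH(z)$, then
\begin{align}
\E(a\cdot z)^6\le C|a|^6\qquad\text{for all }a.
\label{eq:moment}
\end{align}
\end{lemma}

\textit{Proof.} Theorem~2 of Anari \textit{et al.}~\cite{Anari} provides absolute constants $c_1,c_2>0$ such that, if $\eta(\cH)\le c_1$, the Glauber dynamics on $\{\pm1\}^d$ has spectral gap at least $1/[(1+c_2\eta(\cH))d]$. The variance of $f$ given all spins except $z_i$ is at most $(D_if)^2$. This gives equation~(\ref{eq:PI}) with $\eta_0=\min\{c_1,1/c_2\}$.

Let $|a|=1$ and $y=a\cdot z$. Then $|D(y^p)|\le p(|y|+2)^{p-1}$, and $\E y=\E y^3=0$ by symmetry. Applying equation~(\ref{eq:PI}) to $y$, $y^2$ and $y^3$ bounds $\E y^2$, $\E y^4$ and $\E y^6$ in turn. $\square$

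\begin{lemma}
\label{lem:hess}
Let $A^{(p)}$ be the matrix with entries $|a_{ij}|^p$, and let $q_A:=\max_z\|A\diag(\min\{1,|a_j\cdot z|\})\|$. Then
\begin{align*}
\eta(R_A)\le C\big(q_A^2+\|A^{(2)}\|^2+\|A^{(3)}\|\|A\|\big).
\end{align*}
In particular, $\eta(L_A)\le C\|A\|^2$ when $\|A\|\le1$.
\end{lemma}

\textit{Proof.} Put $\psi=r''=-\tanh^2$ and $y_j=a_j\cdot z$. We have $|\psi(y)|\le\min\{1,y^2\}$, $|\psi'(y)|\le2\min\{1,|y|\}$, and $|\psi''|\le2$. Let $p_{ij}=a_{ij}(s_i-z_i)$, and let $\langle\cdot\rangle$ denote the average over independent $s_i$ uniform on $[-1,1]$. For $i\ne i'$,
\begin{align*}
D_iD_{i'}R_A(z)=\sum_ja_{ij}a_{i'j}\langle\psi(y_j+p_{ij}+p_{i'j})\rangle.
\end{align*}
The bound on $\psi''$ gives
\begin{align*}
|\psi(y+p+p')-\psi(y+p)-\psi(y+p')+\psi(y)|&\le2|pp'|,\\
|\langle\psi(y_j+p_{ij})\rangle-\psi(y_j)+z_ia_{ij}\psi'(y_j)|&\le4a_{ij}^2.
\end{align*}
Hence the Hessian is the off-diagonal part of $A\diag(\psi(y_j))A^{\top}+B_1+B_1^{\top}+B_2$, where
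\begin{align*}
B_1=-\diag(z)A^{(2)}\diag(\psi'(y_j))A^{\top}+B_3A^{\top},
\end{align*}
and, entry by entry, $|B_2|\le8A^{(2)}A^{(2)\top}$ and $|B_3|\le4A^{(3)}$. The first matrix in the sum has norm at most $q_A^2$. Moreover, $\|B_1\|\le2\|A^{(2)}\|q_A+4\|A^{(3)}\|\|A\|$ and $\|B_2\|\le8\|A^{(2)}\|^2$. Deleting the diagonal at most doubles the norm, which proves the first claim.

All row and column sums of $A^{(2)}$ are at most $\|A\|^2$. For $\|A\|\le1$ we thus have $\|A^{(3)}\|\le\|A^{(2)}\|\le\|A\|^2$. Since $q_A\le\|A\|$, the second claim follows from equation~(\ref{eq:split}). $\square$

\begin{lemma}
\label{lem:grad}
Let $z$ be a random point of the cube satisfying equation~(\ref{eq:moment}). Suppose that $\|A\|,\|A'\|\le\rho$ and $\|A-A'\|\le\varepsilon$. Suppose also that the columns satisfy $|a_j|,|a'_j|\le\rho s_j$ and $|a_j-a'_j|\le\varepsilon s_j$. Then
\begin{align*}
\E|D(R_A-R_{A'})|^2\le C\rho^6\varepsilon^2\sum_js_j^6.
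\end{align*}
\end{lemma}

\textit{Proof.} Put $u_j=a_j-a'_j$. The difference $R_A-R_{A'}$ is the average of
\begin{align*}
g(z)=\sum_jr'(b_j\cdot z)\,(u_j\cdot z)
\end{align*}
as the matrix with columns $b_j$ ranges over the segment from $A'$ to $A$. These matrices obey the same norm bounds as $A$, so by convexity it suffices to bound $\E|Dg|^2$.

Let $Y_j=|b_j\cdot z|+2\rho s_j$ and $X_j=|u_j\cdot z|+2\varepsilon s_j$. They bound $|b_j\cdot z|$ and $|u_j\cdot z|$ even when one coordinate of $z$ moves within $[-1,1]$. From $|r'(y)|\le|y|^3$, $|r''(y)|\le y^2$ and $|r'''(y)|\le2|y|$, we obtain
\begin{align*}
|\nabla g|^2&\le2\rho^2\sum_jY_j^4X_j^2+2\varepsilon^2\sum_jY_j^6,\\
|D_ig-\partial_ig|&\le\sup_{z_i\in[-1,1]}|\partial_i^2g|\le2\sum_jb_{ij}^2Y_jX_j+2\sum_j|u_{ij}b_{ij}|Y_j^2.
\end{align*}
Apply the Cauchy--Schwarz inequality to the last two sums, using $\sum_jb_{ij}^2\le\rho^2$ and $\sum_ju_{ij}^2\le\varepsilon^2$. Summing over $i$ with $\sum_ib_{ij}^2\le\rho^2s_j^2$ gives
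\begin{align*}
|Dg-\nabla g|^2\le8\sum_js_j^2\big(\rho^4Y_j^2X_j^2+\rho^2\varepsilon^2Y_j^4\big).
\end{align*}
By equation~(\ref{eq:moment}), $\E Y_j^6\le C\rho^6s_j^6$ and $\E X_j^6\le C\varepsilon^6s_j^6$. H\"older's inequality now bounds the expectation of the $j$th term of each of these sums, for $|\nabla g|^2$ and for $|Dg-\nabla g|^2$, by $C\rho^6\varepsilon^2s_j^6$. $\square$

\subsection{Proof of Theorem~\ref{th:upper}}
\label{app:upper}

The idea is to treat the whole run as one spin system. Let $\Phi(t):=\ln\E e^{tS}$. Unbiasedness gives
\begin{align}
\cV=\Phi(2)-2\Phi(1)+\Phi(0),\qquad \E[F_N]-F\le\E[F_1]-F=\Phi(1)-\Phi(0)-\Phi'(0),
\label{eq:Phi}
\end{align}
where the inequality follows from the convexity of $-\ln$. Both quantities are at most $\max_{0\le t\le2}\Phi''(t)$.

Now $\Phi''(t)$ is the variance of $S$ under the distribution of $(z^{(1)},\dots,z^{(M)})$ proportional to $e^{\cH_t}$, where
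\begin{align*}
\cH_t=\sum_{k<M}\Big[z^{(k)\top}A_kz^{(k+1)}-L_{A_k}(z^{(k)})\Big]+tS.
\end{align*}
This function is invariant under a global spin flip. Let $\rho_*:=\max_{k<M}\|W_k\|$, and suppose $\rho_*\le1$. The Hessian of the bilinear terms is block tridiagonal and has norm at most $2\rho_*$. The Hessian of the other terms is block diagonal. The final matrix $A_M=W$ enters only through $tL_W(z^{(M)})$. Lemma~\ref{lem:hess} therefore gives, for every $M$,
\begin{align}
\eta(\cH_t)\le C\rho_*+2\eta(L_W)\qquad(0\le t\le2).
\label{eq:cond}
\end{align}
For the rotation schedule $\rho_*\le\|W\|$, and $\eta(L_W)\le C\|W\|^2$. The right-hand side is thus at most $\eta_0$ if $\rho_0$ is small. \emph{This is the only use of the hypothesis $\|W\|\le\rho_0$.} Lemma~\ref{lem:PI} now applies to each $\cH_t$.

By the rule~(\ref{eq:rule}), $S$ equals a constant plus $\sum_k(R_{A_k}-R_{A_{k-1}^{\top}})(z^{(k)})$. Different terms depend on disjoint sets of spins, so
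\begin{align*}
\Phi''(t)\le2\sum_k\E_t\big|D(R_{A_k}-R_{A_{k-1}^{\top}})(z^{(k)})\big|^2,
\end{align*}
where $\E_t$ refers to $\cH_t$. Only the $3K$ steps that advance an arc contribute.

On the arcs $X_1$ and $X_3$, the matrices have the form $BO^{\top}$ with $\|B\|\le\sqrt{\lambda_+}$, and consecutive matrices $B$ differ by at most $\sqrt{\lambda_+}/K$ in norm. The $j$th column of $O^{\top}$ has length $\sqrt{\theta_j}$. Lemma~\ref{lem:grad}, with $\rho=\sqrt{\lambda_+}$, $\varepsilon=\rho/K$ and $s_j=\sqrt{\theta_j}$, bounds each of these $2K$ terms by $C\lambda_+^4\sum_j\theta_j^3/K^2$.

On the arc $X_2$, the relevant matrices are $X_2(t)^{\top}$, which have $m$ columns. Lemma~\ref{lem:grad}, with $\rho=\sqrt\delta$, $\varepsilon=\pi\rho/K$ and $s_j=1$, bounds each of these $K$ terms by $Cm\delta^4/K^2$.

Summing proves the first inequality of equation~(\ref{eq:upper}). The second follows from $\delta\le\lambda_+=\|W\|^2$ and $\sum_j\theta_j^3\le m$. $\square$

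\subsection{Proof of Theorem~\ref{th:random}}
\label{app:random}

We take $\kappa_0\le1$ and put $\lambda:=\sigma^2n\ge\kappa$. Let $J$ and $J'$ be the off-diagonal parts of $WW^{\top}$ and $W^{\top}W$. Let $w_j=\sigma g_j$ be the columns of $W$.

\textit{Step 1: properties of $W$.} We claim that, with probability at least $1-C/m$,
\begin{align}
\|WW^{\top}-\lambda I\|\le C\kappa,\quad
\|J\|_F^2\ge\frac{m\kappa^2}{2},\quad
\|J'\|_F^2\ge\frac{m\lambda^2}{2},\quad
\sum_{i,j}w_{ij}^6\le C\sigma^6mn,\quad
q_W^2\le C\kappa.
\label{eq:good}
\end{align}
The first bound is the standard estimate $\|GG^{\top}/n-I\|\le C\sqrt{m/n}$ for $m\le n$, which fails with probability at most $2e^{-m}$ (Theorem~4.6.1 of Ref.~\cite{Vershynin}). The next three follow from Chebyshev's inequality. Indeed, $\E\|J\|_F^2=(m-1)\kappa^2$ and $\E J_{ii'}^4\le C(\E J_{ii'}^2)^2$, and entries of $J$ with no common index are independent. The relative variance of $\|J\|_F^2$ is therefore $O(1/m)$. The same argument applies to $J'$, for which $\E\|J'\|_F^2=(1-1/n)m\lambda^2$. The sum of sixth powers has independent terms.

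For the last bound, let $a=\sigma^2m\le\kappa$ and $f(x)=ax^4/(1+ax^2)$. This function is convex, because $f''(x)=2+(6ax^2-2)/(1+ax^2)^3\ge0$. It satisfies
\begin{align*}
f(2x)\le16f(x),\qquad f(x)\le\min\{x^2,ax^4\}\le2f(x).
\end{align*}
Considering the larger of $|x|$ and $|y|$ shows that $x^2\min\{1,ay^2\}\le2f(x)+2f(y)$. With $\Psi(u):=\sum_jf(g_j\cdot u)$, we get
\begin{align*}
q_W^2=\sigma^2\max_{v}\max_{|u|=1}\sum_j(g_j\cdot u)^2\min\{1,a(g_j\cdot v/\sqrt m)^2\}\le4\sigma^2\max_{|u|=1}\Psi(u).
\end{align*}
Let $\mathcal N$ be a $1/2$-net of the unit sphere with at most $5^m$ points. The convex hull of $2\mathcal N$ contains the sphere, so $\max_{|u|=1}\Psi\le16\max_{\mathcal N}\Psi$. For a fixed unit vector $u$, the variable $x=g_j\cdot u$ satisfies $\Pr(|x|>s)\le2e^{-s^2/2}$. Thus
\begin{align*}
\E e^{f(x)/4}\le1+\tfrac a4\E[x^4e^{x^2/4}]\le e^{Ca}.
\end{align*}
Markov's inequality and a union bound give $\max_{\mathcal N}\Psi\le C(m+an)$ except with probability $e^{-m}$. Hence $q_W^2\le C(a+\kappa^2)\le C\kappa$, as claimed.

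\textit{Step 2: deterministic consequences.} Assume equation~(\ref{eq:good}) from now on. Then $\delta,\|J\|\le C\kappa$ and $\lambda_+,\|J'\|\le C\lambda$. H\"older's inequality gives
\begin{align*}
\sum_{i,j}w_{ij}^4\le C\kappa^2,\qquad \sum_j|w_j|^6\le C\sigma^6m^3n.
\end{align*}
Bounding operator norms by Frobenius norms, we have $\|W^{(2)}\|^2\le C\kappa^2$ and $\|W^{(3)}\|\|W\|\le C\sigma^4n\sqrt m\le C\kappa^2$. Lemma~\ref{lem:hess} gives
\begin{align}
\eta(L_W)\le\|J\|+\eta(R_W)\le C\kappa.
\label{eq:etaW}
\end{align}
We also have
\begin{align}
\lambda_+^4\sum_j\theta_j^3\le Cm\kappa^4.
\label{eq:lev}
\end{align}
To see this, suppose first that $\lambda_-\ge\lambda/2$. Then $\theta_j\le2|w_j|^2/\lambda$, so the left-hand side is at most $C\lambda\sigma^6m^3n=Cm\kappa^4$. Otherwise, the first bound of equation~(\ref{eq:good}) forces $\lambda\le C\kappa$, and $\sum_j\theta_j^3\le m$ suffices.

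\textit{Step 3: statements (b) and (c).} Under the hypothesis of (c), $\|W\|^2\le C\kappa_0$. Theorem~\ref{th:upper} and equation~(\ref{eq:lev}) then prove (c). For $K=1$ we have $\rho_*=\sqrt\delta\le C\sqrt\kappa$. By equation~(\ref{eq:etaW}), the right-hand side of equation~(\ref{eq:cond}) is at most $\eta_0$ for small $\kappa_0$, however large $\|W\|$ may be. The rest of Appendix~\ref{app:upper} applies unchanged and proves (b).

\textit{Step 4: statement (a) for mAIS-V.} All expectations below are under $P$. By equation~(\ref{eq:etaW}), Lemma~\ref{lem:PI} applies to the marginal $P(v)$. Lemma~\ref{lem:grad} with $A=W$, $A'=0$, $\rho=\varepsilon=\sqrt{\lambda_+}$ and $s_j=\sqrt{\theta_j}$ gives $\E|DR_W|^2\le Cm\kappa^4$. Equation~(\ref{eq:moment}) gives $\E|Jv|^2\le Cm\kappa^2$ and $\E\sum_i(Jv)_i^4\le Cm\kappa^4$. Since $DL_W=Jv+DR_W$, we also have $\E|DL_W|^2\le Cm\kappa^2$.

The mean of $v_i$ given the other visible spins is $\tanh D_iL_W$. For any symmetric matrix $B$ with off-diagonal part $B^{\circ}$, it follows that
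\begin{align}
\E[v^{\top}Bv]-\tr B=\E\sum_i(B^{\circ}v)_i\tanh D_iL_W.
\label{eq:callen}
\end{align}
By the Cauchy--Schwarz inequality and equation~(\ref{eq:moment}),
\begin{align}
\big|\E[v^{\top}Bv]-\tr B\big|\le C\kappa\sqrt m\,\|B\|_F.
\label{eq:cov}
\end{align}
Taking $B=J^2$, for which $\|B\|_F\le C\kappa^2\sqrt m$, gives $\E|Jv|^2\ge m\kappa^2/2-Cm\kappa^3$. Next take $B=J$ in equation~(\ref{eq:callen}), and use $x\tanh(x+y)\ge x^2-x^4/3-|xy|$. For small $\kappa_0$ this gives
\begin{align*}
\E[v^{\top}Jv]\ge\E|Jv|^2-Cm\kappa^4-Cm\kappa^3\ge m\kappa^2/4.
\end{align*}
Theorem~\ref{th:lower} with $Q=J$ now has $\Gamma\ge cm\kappa^2$. The function $\varphi$ in its proof satisfies $|D\varphi|\le3\|Q\|\sqrt m$, so equation~(\ref{eq:PI}) gives $\Var_P[\varphi]\le\nu$. Equation~(\ref{eq:fail}) then proves the probability bound.

\textit{Step 5: statement (a) for mAIS-H.} Put $y=W^{\top}v$ and $\tau_j=\tanh y_j$. Because $J'$ has zero diagonal, $\E[h^{\top}J'h]=\E[\tau^{\top}J'\tau]$. We have $|\tau|^2\le|y|^2\le C\lambda m$ and $\E|\tau-y|^2\le C\sum_j|w_j|^6$. Therefore
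\begin{align*}
\E\big|\tau^{\top}J'\tau-y^{\top}J'y\big|\le C\lambda(\lambda m\cdot\sigma^6m^3n)^{1/2}=Cm\lambda\kappa^2\le C\kappa m\lambda^2.
\end{align*}
The matrix $B=WJ'W^{\top}$ satisfies $v^{\top}Bv=y^{\top}J'y$, $\tr B=\|J'\|_F^2$, and $\|B\|_F\le C\lambda^2\sqrt m$. Equation~(\ref{eq:cov}) yields
\begin{align*}
\E[h^{\top}J'h]\ge m\lambda^2/2-C\kappa m\lambda^2\ge m\lambda^2/4.
\end{align*}
Theorem~\ref{th:lower} with $Q=J'$ and $d=n$ has $\Gamma\ge cm^2\lambda^2/n=cm\kappa^2$. $\square$

\subsection{Proof of Theorem~\ref{th:honey}}
\label{app:honey}

Call $x,x'\in I_k$ adjacent if $x-x'=e_a-e_b$ for some $a\ne b$. We first recall the reduction of Ref.~\cite{HSL}: for $k\ge2$, given positive weights on $\mathcal G_k$, there are positive weights on $\mathcal G_{k-1}$ with the same marginal on $I_{k-1}$.

Summing out a spin of $I_k$ with edge weights $w_1,w_2,w_3$ produces pair couplings among its neighbors, such as
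\begin{align*}
J_{12}=\frac14\ln\frac{\cosh2(w_1+w_2)+\cosh2w_3}{\cosh2(w_1-w_2)+\cosh2w_3}>0.
\end{align*}
A spin of degree two corresponds to $w_3=0$, and a spin of degree one contributes a constant. The marginal on $I_{k-1}$ is thus an Ising model with a positive coupling on each adjacent pair.

Each adjacent pair lies in exactly one triple $\{u+e_1,u+e_2,u+e_3\}$ with $u\in I_{k-2}$. The normalized Boltzmann factor of such a triple is a flip-symmetric distribution of three spins, so it is determined by its pair correlations $c_{12},c_{13},c_{23}>0$. Writing $x=\tanh J_{23}$, $y=\tanh J_{13}$ and $z=\tanh J_{12}$, we have $c_{23}=(x+yz)/(1+xyz)$ and its analogues, and hence
\begin{align*}
c_{23}-c_{12}c_{13}=\frac{x(1-y^2)(1-z^2)}{(1+xyz)^2}>0.
\end{align*}
So $\tanh w'_1=(c_{12}c_{13}/c_{23})^{1/2}$ and its two analogues define finite positive weights. A star centered at $u$ with these weights has pair correlations $\tanh w'_a\tanh w'_b=c_{ab}$, and it reproduces the factor of the triple up to a constant. These stars form the required model on $\mathcal G_{k-1}$.

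Starting from $P_M=P$, the reduction gives models $P_k$ on $\mathcal G_k$ for $1\le k\le M$. Identify $I_{k-2}$ with a subset of $I_k$ by any injection, and leave the unused spins uncoupled. Then all the $P_k$ are RBMs on the original two layers. Call the layer containing $I_0$ visible, so that $z^{(k)}$ lives on the layer containing $I_{k-1}$. By construction, $P_k(z^{(k)})=P_{k-1}(z^{(k)})$ for $k\ge2$. This also holds for $k=1$, because the single spin of $I_0$ is uniform by symmetry. Equation~(\ref{eq:ratio}) gives $\hat Z=Z$.

For the lower bound, let $Q$ be the adjacency matrix of the kept layer, $I_M$ or $I_{M-1}$. This layer has $d\ge M^2/2$ sites, each adjacent to between two and six others, so $\|Q\|\le6$. Adjacent sites have a common neighbor in $\mathcal G_M$. By Griffiths' inequality~\cite{Griffiths}, the correlations of a ferromagnet do not increase when edges are deleted, so adjacent sites have correlation at least $\tanh^2w$. Thus $\E_P[z^{\top}Qz]\ge2d\tanh^2w$, and Theorem~\ref{th:lower} applies with $\Gamma\ge d\tanh^4w/1800\ge M^2\tanh^4w/3600$. $\square$

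\begin{thebibliography}{99}
\bibitem{Neal} R. M. Neal, Annealed importance sampling, Stat. Comput. \textbf{11}, 125 (2001).
\bibitem{Jarzynski} C. Jarzynski, Nonequilibrium equality for free energy differences, Phys. Rev. Lett. \textbf{78}, 2690 (1997).
\bibitem{SM} R. Salakhutdinov and I. Murray, On the quantitative analysis of deep belief networks, ICML (2008).
\bibitem{YT} M. Yasuda and C. Takahashi, Free energy evaluation using marginalized annealed importance sampling, arXiv:2204.03784.
\bibitem{MR} F. Mazzanti and E. Romero, Efficient evaluation of the partition function of RBMs with annealed importance sampling, arXiv:2007.11926.
\bibitem{GMS} R. B. Grosse, C. J. Maddison, and R. Salakhutdinov, Annealing between distributions by averaging moments, NIPS (2013).
\bibitem{Bereux} N. B\'ereux \textit{et al.}, Fast training and sampling of restricted Boltzmann machines, arXiv:2405.15376.
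\bibitem{Theis} L. Theis, S. Gerwinn, F. Sinz, and M. Bethge, In all likelihood, deep belief is not enough, arXiv:1011.6086.
\bibitem{DT} G. Desjardins, H. Luo, A. Courville, and Y. Bengio, Deep tempering, arXiv:1410.0123.
\bibitem{ST} J. Fernandez-de-Cossio-Diaz, C. Roussel, S. Cocco, and R. Monasson, Accelerated sampling with stacked restricted Boltzmann machines, ICLR (2024).
\bibitem{SY} K. Sekimoto and M. Yasuda, Nonlocal transition kernel for efficient learning of restricted Boltzmann machines, arXiv:2608.17450.
\bibitem{DDJ} P. Del Moral, A. Doucet, and A. Jasra, Sequential Monte Carlo samplers, J. R. Stat. Soc. B \textbf{68}, 411 (2006).
\bibitem{SFS} N. Shiraishi, K. Funo, and K. Saito, Speed limit for classical stochastic processes, Phys. Rev. Lett. \textbf{121}, 070601 (2018).
\bibitem{LZ} T. J. Lyons and W. Zheng, A crossing estimate for the canonical process on a Dirichlet space and a tightness result, Ast\'erisque \textbf{157--158}, 249 (1988).
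\bibitem{HSL} H. J. Hilhorst, M. Schick, and J. M. J. van Leeuwen, Phys. Rev. Lett. \textbf{40}, 1605 (1978); Phys. Rev. B \textbf{19}, 2749 (1979).
\bibitem{BLM} S. Boucheron, G. Lugosi, and P. Massart, \textit{Concentration Inequalities} (Oxford University Press, 2013).
\bibitem{Anari} N. Anari, V. Jain, F. Koehler, H. T. Pham, and T.-D. Vuong, Universality of spectral independence with applications to fast mixing in spin glasses, SODA (2024), arXiv:2307.10466.
\bibitem{Vershynin} R. Vershynin, \textit{High-Dimensional Probability} (Cambridge University Press, 2018).
\bibitem{Griffiths} R. B. Griffiths, Correlations in Ising ferromagnets. I, J. Math. Phys. \textbf{8}, 478 (1967).
\end{thebibliography}

\end{document}
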